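# Accuracy of the Cornish–Fisher Expansion for the Ratio of Two Sample Means in a Discrete Population

Claude

*Autonomous unpublished manuscript*

**Summary.** The paper finds the order of the level error of the Cornish–Fisher quantile for a ratio of sample means, when the population has $m\ge3$ atoms and the expansion has sufficiently many terms. For almost every such population, and up to logarithmic factors, the largest error over an interval of levels is $n^{-m/4}$. At a prescribed level other than $1/2$ it is $n^{-(m-1)/2}$ for most sample sizes and $n^{-\max(m/4,\,(m-3)/2)}$ for the worst ones, so the behaviour changes at six atoms. For $m\ge5$ and almost all values of the numerator, a non-constant integer-valued denominator reduces the largest error to $n^{-(m-2)/2}$. When both variables are integer-valued, with minimal lattice $\mathbb Z^2$ and a badly approximable ratio of expectations, the worst error at such a level has order $n^{-3/4}$, and its constant is found.

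**Key words:** *Cornish–Fisher expansion, ratio of sample means, discrete distribution, approximation accuracy, Diophantine approximation.*

## 1. Introduction

Ratios of sample means are often computed from discrete data, for instance in sampling with replacement from a finite population. Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of a vector $(x,y)$ with $Ex=\mu$ and $Ey=\eta>0$. Put $R=\bar x/\bar y$ (with $R=0$ if $\bar y=0$) and

$$\rho=\mu/\eta,\qquad \tau^2=\operatorname{Var}(x-\rho y),\qquad \sigma=\tau/\eta,\qquad S_n=\sqrt n\,(R-\rho)/\sigma .$$

Let $z_n(\alpha)$ be the Cornish–Fisher $\alpha$-quantile of $S_n$ with terms up to $n^{-r/2}$. We study the errors

$$\Delta_n(\alpha)=P(S_n<z_n(\alpha))-\alpha,\qquad \Delta_n(I)=\sup_{\alpha\in I}|\Delta_n(\alpha)|,$$

where $I\subset(0,1)$ is a compact interval of positive length.

Bai and Rao (1992) justified the Edgeworth expansion of $S_n$ under Cramér's condition on $x-\rho y$. Traat (1994) used their result to treat the quantile with $r=1$. No population with finitely many values satisfies this condition. We ask how many terms of the expansion such a population supports.

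For a single mean the answer is known. Angst and Poly (2017) and Bobkov (2018) replaced Cramér's condition by conditions of Diophantine type, and Decrouez and Hall (2013) studied sums of lattice means. The closest work is Dolgopyat and Fernando (2023). They showed that for almost every law with $m$ atoms the Edgeworth expansion of order $m-2$ is valid, with an error typically of order $n^{-(m-1)/2}$, and that the expansion of order $m-1$ is never valid.

By the device of Fieller (1932), the event $R<t$ is an event about the mean of $x-ty$. The arithmetic of this variable depends on $t$, however, and $t$ moves with both $\alpha$ and $n$. A fixed population therefore keeps meeting unfavourable values of $t$, and the results for one mean do not determine the error. We prove that for $r\ge m$ the error has order $n^{-\gamma}$, up to logarithms, with the following exponents. The single level $\alpha\ne1/2$ is fixed in advance.

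| Population | Error | $\gamma$ |
|---|---|---|
| almost every law with $m\ge3$ atoms | $\Delta_n(I)$ | $m/4$ |
| the same | $\Delta_n(\alpha)$, worst $n$ | $\max(m/4,(m-3)/2)$ |
| the same | $\Delta_n(\alpha)$, most $n$ | $(m-1)/2$ |
| non-constant integer $y$, almost all values of $x$, $m\ge5$ | $\Delta_n(I)$ | $(m-2)/2$ |
| minimal lattice $\mathbb Z^2$, badly approximable $\rho$ | $\Delta_n(\alpha)$, worst $n$ | $3/4$ |

Section 3 bounds the error from both sides by means of a least denominator, a quantity of the kind used by Rudelson and Vershynin (2008) for small ball probabilities. Section 4 estimates this denominator. One step there uses a flow on the space of lattices, a tool also used by Dolgopyat and Fernando. Sections 5 and 6 contain the theorems.

## 2. The expansion and notation

Let $(x,y)$ take non-collinear values $(u_j,v_j)$ with probabilities $p_j>0$, $j=0,\dots,d$, where $d=m-1\ge2$. "Almost every law" refers to Lebesgue measure on these $3d+2$ parameters, subject to $\eta>0$. Write

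$$s=\sqrt n,\qquad L=\log n,\qquad \xi=\Phi^{-1}(\alpha),$$

where $\Phi$ and $\phi$ are the standard normal distribution function and density. Throughout, $n$ is large. The letters $c,C$ denote positive constants, uniform when the law and the level range over compact sets.

The vectors $a=(u_j-u_0)_{j=1}^d$ and $b=(v_j-v_0)_{j=1}^d$ are linearly independent. Put $A(t)=a-tb$ and number the atoms so that $A_d(\rho)>0$. For $t$ near $\rho$ let

$$\beta(t)=(A_1(t),\dots,A_{d-1}(t))/A_d(t)\in\mathbb R^{d-1}.$$

Up to a shift, $(x-ty)/A_d(t)$ takes the values $0,\beta_1,\dots,\beta_{d-1},1$. The quantities

$$A(\rho),\ b,\ \rho,\ \eta,\ p_1,\dots,p_d \tag{2.1}$$

are smooth coordinates on the set of laws. In these coordinates $\sigma$ does not depend on $b$.

Let $\varepsilon=1/s$ and $t=\rho+\sigma z\varepsilon$. Apart from an exponentially small term, $P(S_n<z)$ equals $P(\sum(x_i-ty_i)<0)$. The Edgeworth approximation of order $r\ge1$ to this probability is

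$$G(z,\varepsilon)=\Phi(h)+\phi(h)\sum_{j=1}^r\varepsilon^jP_j(h;t),\qquad h=\frac{z\tau}{\sqrt{\operatorname{Var}(x-ty)}},$$

where $P_j(\cdot\,;t)$ are the Edgeworth polynomials of $x-ty$. The function $G$ is smooth in $z$, $\varepsilon$ and the law, and $G(z,0)=\Phi(z)$. The Cornish–Fisher quantile $z_n(\alpha)$ is the Taylor polynomial of degree $r$ in $\varepsilon$ of the solution of $G(z,\varepsilon)=\alpha$.

With $\lambda_1,\lambda_3$ as in Traat (1994), the first correction is $\lambda_1\xi^2+\lambda_3(\xi^2-1)/6$. Formula (3.5) of that paper has $\lambda_1$ in place of $\lambda_1\xi^2$, because the term $6\lambda_1$ is missing from its third cumulant.

Put $t_n=\rho+\sigma z_n(\alpha)/s$. Then $\Delta_n(\alpha)=P(R<t_n)-\alpha$, and

$$t_n=\rho+\sigma\xi/s+O(s^{-2}),\qquad t_{n+1}-t_n=O(s^{-3}). \tag{2.2}$$

## 3. The error and the least denominator

Let $\|\cdot\|$ be the distance to the nearest integer vector in the maximum norm, and define

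$$D(\beta,\delta)=\min\{q\ge1:\ \|q\beta\|\le\delta\}.$$

Dirichlet's theorem gives $D(\beta,\delta)\le C\delta^{1-d}$ for $\delta\le1$.

We use two inequalities of Esseen (Petrov (1975), Chapters III and V). Let $F$ be a distribution function. Let $H$ be a differentiable function of bounded variation with the same limits at $\pm\infty$, and let $\hat F,\hat H$ be the Fourier–Stieltjes transforms. Then

$$\sup|F-H|\le C\int_{-T}^T\frac{|\hat F-\hat H|}{|\theta|}\,d\theta+\frac CT\sup|H'|, \tag{3.1}$$

and every interval of length $1/T$ has $F$-measure at most

$$\frac CT\int_{-T}^T|\hat F|\,d\theta. \tag{3.2}$$

Let $f(\theta)=E\exp(2\pi i\theta(x-ty)/A_d(t))$ and $\beta=\beta(t)$. With $\beta_0=0$ and $\beta_d=1$,

$$|f(\theta)|^2=1-4\sum_{j<l}p_jp_l\sin^2\pi\theta(\beta_j-\beta_l)\le\exp\{-c\|\theta\|^2-c\|\theta\beta\|^2\}.$$

If $j$ is the integer nearest to $\theta$, then $\|j\beta\|\le\|\theta\beta\|+C|\theta-j|$. Consequently, for $n/3\le n'\le n$,

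$$\int_{j-1/2}^{j+1/2}|f(\theta)|^{n'}d\theta\le\frac Cs\,e^{-cn\|j\beta\|^2}. \tag{3.3}$$

**LEMMA 1.** *We have*

$$|\Delta_n(\alpha)|\le\frac{C}{s\,D(\beta(t_n),L/s)}+Cs^{-r-1}.$$

*For $r\ge m$ the second term may be omitted.*

PROOF. Let $q=D(\beta(t_n),L/s)$. Apply (3.1) with $T=q-1/2$ to $\sum(x_i-t_ny_i)/A_d(t_n)$ and its Edgeworth approximation $H$, for which $\sup|H'|\le C/s$.

The range $|\theta|\le1/2$ contributes $O(s^{-r-1})$. This follows from the usual expansion of the characteristic function near zero (Petrov (1975), Chapter VI) and the bound $|f(\theta)|\le e^{-c\theta^2}$ on this range. Outside it, $\hat H$ contributes an exponentially small amount. By (3.3) and the definition of $q$, the function $f^n$ contributes at most $Cqe^{-cL^2}$. Since $q\le Cs^{d-1}$, both assertions follow. q.e.d.

The lower bounds rest on the fact that a small denominator produces gaps in the distribution of $R$.

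**LEMMA 2.** *Fix $C_0$. Let $|t-\rho|\le C_0/s$, $L/s\le\kappa\le1$ and $q=D(\beta(t),\kappa^2/s)$. There is a union $\mathcal E$ of at most $C$ intervals, of total length at most $C\kappa/(nq)$, such that*

$$P\left(|R-t|\le\frac{C_0}{nq},\ R\notin\mathcal E\right)\le\frac{C\kappa}{sq}.$$

*The constant $C$ does not depend on $\kappa$.*

PROOF. Let $W=\sum(x_i-ty_i)/A_d(t)$. By the choice of $q$,

$$qW\in\chi+\zeta+\mathbb Z,$$

where $\chi$ is non-random and $\zeta$ is a sum of $n$ independent centred terms bounded by $2\kappa^2/s$. Split the sample into two nearly equal parts, and write $W=W'+W''$ and $\zeta=\zeta'+\zeta''$ accordingly. Hoeffding's inequality gives $P(|\zeta'|>\kappa)\le2e^{-c/\kappa^2}$.

By the minimality of $q$, the points $j\beta$, $0\le j<q$, are more than $\kappa^2/s$ apart modulo $\mathbb Z^{d-1}$. Hence

$$\sum_{0\le j<q}e^{-cn\|j\beta\|^2}\le C\kappa^{2-2d}.$$

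By (3.2) and (3.3), $W''$ falls in any given interval of length $1/q$ with probability at most $C\kappa^{2-2d}/(sq)$. Now $W''$ is independent of $(W',\zeta')$, and the roles of the two parts may be exchanged. So for any fixed $C_1$,

$$P(|qW|\le C_1,\ |\zeta|>2\kappa)\le\frac{C\kappa^{2-2d}e^{-c/\kappa^2}}{sq}\le\frac{C\kappa}{sq}.$$

Also $P(|\bar y-\eta|>L/s)\le2e^{-cL^2}\le\kappa/(sq)$.

We have $nq(R-t)=A_d(t)\,qW/\bar y$. Take $C_1$ large. Outside the two events just estimated, $|nq(R-t)|\le C_0$ implies that $nq(R-t)$ lies within $C\kappa$ of the progression $(A_d(t)/\eta)(\chi+\mathbb Z)$. This defines $\mathcal E$. q.e.d.

To use the gaps at a prescribed level we vary the probabilities. Let $P_h$ be the law obtained from $P$ by replacing $p_d,p_0$ with $p_d+h,\ p_0-h$.

**LEMMA 3.** (i) *Let $J$ be a compact subset of the interior of $\Phi^{-1}(I)$. There is $\kappa>0$ such that*

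$$\Delta_n(I)\ge\frac{c}{s\,D(\beta(t),\kappa^2/s)}\qquad\text{whenever } s(t-\rho)/\sigma\in J.$$

(ii) *Let $L/s\le\kappa\le1$, and let $q=D(\beta(t_n),\kappa^2/s)$ be computed for $P$. The set of $h$ with $|h|\le1/(nq)$ for which the law $P_h$ has $|\Delta_n(\alpha)|\le\kappa/(sq)$ is of measure at most $C\kappa/(nq)$.*

PROOF. (i) For small $\kappa$, the set $[t-1/(nq),t+1/(nq)]\setminus\mathcal E$ contains a closed interval of length $c/(nq)$, with $c$ independent of $\kappa$. Its ends are $t_n(\alpha_1)$ and $t_n(\alpha_2)$ for some $\alpha_1,\alpha_2\in I$. Since $|dt_n/d\alpha|\le C/s$, these levels differ by at least $c/(sq)$. By Lemma 2 the true probabilities differ by at most $C\kappa/(sq)$. Taking $\kappa$ small proves (i).

(ii) We have $d\rho/dh=A_d(\rho)/\eta$, so $c\le dt_n(P_h)/dh\le C$. Take $\mathcal E$ from Lemma 2 for the law $P$ and $t=t_n(P)$. The values of $h$ with $t_n(P_h)\in\mathcal E$ have measure at most $C\kappa/(nq)$. The remaining values form at most $C$ intervals.

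Consider one of these intervals, and let $t'$ be a value of $t_n(P_h)$ on it. The likelihood ratio of the sample under $P_h$ and $P$ is at most $(1+C|h|)^n\le C$. Hence, by Lemma 2, the error for $P_h$ on this interval equals

$$P_h(R<t')-\alpha+O(\kappa/(sq)). \tag{3.4}$$

If $N_j$ is the frequency of the $j$-th atom in the sample, then

$$\frac d{dh}P_h(R<t')=E_h\left[Z\,\mathbf 1_{\{R<t'\}}\right],\qquad Z=\frac{N_d}{p_d+h}-\frac{N_0}{p_0-h}.$$

By the central limit theorem, $(Z/s,S_n)$ is asymptotically centred normal with covariance $A_d(\rho)/\tau$. The variable $Z/s$ has bounded variance, and $R<t'$ means $S_n<\xi+o(1)$. So the derivative equals

$$-s\,\bigl(\phi(\xi)A_d(\rho)/\tau+o(1)\bigr).$$

This is uniform on compact sets of laws, since the argument applies along any convergent sequence of them. Thus (3.4) can be at most $\kappa/(sq)$ in modulus only on a set of length $C\kappa/(s^2q)$. q.e.d.

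## 4. Least denominators for almost all populations

Denominators correspond to integer points near the line $\mathbb RA(t)$:

- If $q=D(\beta(t),\delta)$, there is a non-zero $k\in\mathbb Z^d$ with $|k-\theta A(t)|\le C\delta$, where $\theta=q/A_d(t)$.
- Conversely, if $k\in\mathbb Z^d$, $|k-\theta A(t)|\le\delta\le1$ and $\theta$ is large, then the denominator $k_d$ shows that $D(\beta(t),C\delta)\le C\theta$.

**LEMMA 4.** *Almost every law has the following properties, for all real $z$ and all $C_0,\epsilon>0$.*

(i) *For large $n$ and all $t$ with $|t-\rho|\le C_0/s$, we have $D(\beta(t),L/s)\ge s^{(d-1)/2}L^{-d/2}$.*

(ii) *For large $n$ there is $t=\rho+(\sigma z+o(1))/s$ with $D(\beta(t),\epsilon/s)\le s^{(d-1)/2}L^{2d}$.*

(iii) *There are arbitrarily large $S$ for which some $t$ satisfies $|S(t-\rho)-\sigma z|\le\epsilon$ and $D(\beta(t),\epsilon/S)\le\epsilon S^{(d-1)/2}$.*

PROOF. By (2.1) it is enough to consider almost every pair $(A(\rho),b)$. We take these vectors to be independent and standard normal. Let $e_1,e_2$ be their Gram–Schmidt orthonormalization, and let $k^\perp$ be the component of $k$ orthogonal to both. For $l_1\ge l_2,l_3$ put

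$$B(l_1,l_2,l_3)=\{k:\ |k\cdot e_1|\le l_1,\ |k\cdot e_2|\le l_2,\ |k^\perp|\le l_3\}.$$

By rotation invariance, a given $k\ne0$ belongs to this body with probability at most $Cl_2l_3^{d-2}|k|^{1-d}$. Summing over $|k|\le2l_1$ gives

$$\operatorname{Prob}\bigl(B\cap\mathbb Z^d\ne\{0\}\bigr)\le Cl_1l_2l_3^{d-2}. \tag{4.1}$$

In (i) and (ii) let $S=2^j\le s<2S$, so that $L\asymp j$.

(i) Recall that $A(t)=A(\rho)-(t-\rho)b$. A failure of (i) gives a non-zero integer point in $B(CQ,CQ/S,Cj/S)$, where $Q=S^{(d-1)/2}j^{-d/2}$. For each integer $C$, this has probability $O(j^{-2})$ by (4.1). The Borel–Cantelli lemma applies.

(ii) Take $l_1=S^{(d-1)/2}j^{(3d-8)/2}$, $l_2=l_1/S$ and $l_3=j^{-3}/S$. Then $l_1l_2l_3^{d-2}=j^{-2}$. Almost surely, therefore, $B$ has no non-zero integer point for large $j$, and all its successive minima are at least 1. By Minkowski's second theorem their product is at most $2^d/\operatorname{vol}B$ (Cassels (1959)). So the largest is at most $Cj^2$, and every translate of $Cj^2B$ contains an integer point.

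Centre the translate at $\theta_0A(\rho+\sigma z/s)$, where $\theta_0=j^3l_1$. The integer point then has the form $\theta A(t)+k^\perp$ with

$$\theta=\theta_0(1+O(1/j)),\qquad s(t-\rho)=\sigma z+O(1/j),\qquad |k^\perp|\le C/(js).$$

This proves (ii).

(iii) The matrices

$$T_S=\operatorname{diag}(S^{-(d-1)/2},S^{-(d-3)/2},S,\dots,S)$$

form an unbounded one-parameter subgroup of $SL_d(\mathbb R)$. By Moore (1966), such a subgroup acts ergodically on the lattices of any given covolume. Hence, for almost every matrix $M$, the lattice $T_SM^{-1}\mathbb Z^d$ meets every non-empty open subset of $\mathbb R^d$ for arbitrarily large $S$. By Fubini's theorem, almost every pair $A(\rho),-b$ forms the first two columns of such a matrix.

Use the open set

$$\epsilon'/2<w_1<\epsilon',\qquad |w_2/w_1-\sigma z|<\epsilon',\qquad |w_i|<\epsilon'\quad(i\ge3).$$

It gives an integer point $\theta A(t)+O(\epsilon'/S)$, with $\theta=w_1S^{(d-1)/2}$ and $S(t-\rho)=w_2/w_1$. Take $\epsilon'$ small. q.e.d.

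For a prescribed level only the slopes $t_n$ are available, and they move in steps of order $s^{-3}$. The denominator in Lemma 4(iii) remains effective on a window of slopes of width about $s^{-(d+1)/2}$. The sequence must enter such a window when $d\le5$, but can jump over it when $d\ge6$. This is the source of the change at six atoms.

**LEMMA 5.** *Fix $\alpha\ne1/2$. Put $\beta_n=\beta(t_n)$ and $g=\max((d-1)/2,\,d-3)$.*

(i) *In a compact set of laws, those with $D(\beta_n,\delta)\le Q$ have measure at most $CQ\delta^{d-1}$.*

(ii) *For almost every law and every $\epsilon>0$, we have $\liminf_n s^{-g}D(\beta_n,\epsilon/s)=0$.*

PROOF. Put $\beta=\beta(\rho)$ and $w=\sigma\xi\beta'(\rho)$, so that $w_j=-\sigma\xi(b_j-b_d\beta_j)/A_d(\rho)$. Since $\xi\ne0$ and $\sigma$ does not depend on $b$ in (2.1), the quantities

$$\beta,\ w,\ A_d(\rho),\ b_d,\ \rho,\ \eta,\ p_1,\dots,p_d$$

are also smooth coordinates. We work with cubes and Lebesgue measure $|\cdot|$ in these coordinates. We have

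$$\beta_n=\beta+w/s+s^{-2}\Psi(P,1/s) \tag{4.2}$$

with a smooth function $\Psi$. On a fixed cube, replacing $\beta$ by $\beta_n$ is therefore a change of coordinates that tends to the identity in $C^1$. For each $q$, the condition $\|q\beta_n\|\le\delta$ thus has measure at most $C\delta^{d-1}$. This proves (i).

For (ii) it suffices to show that, for each small $\epsilon$, almost every law satisfies $D(\beta_n,C\epsilon/s)\le C\epsilon s^g$ infinitely often, with $C$ independent of $\epsilon$.

*The case $d\le5$.* Take $S,t$ from Lemma 4(iii) with $z=\xi$, and let $q\le\epsilon S^g\le\epsilon S^2$ be the corresponding denominator. By (2.2) there is $n$ with $s\asymp S$ and $|t_n-t|\le CS^{-3}$. Then

$$\|q\beta_n\|\le\epsilon/S+CqS^{-3}\le C\epsilon/s,$$

as required.

*The case $d\ge6$.* In the following measure estimates the constants may depend on $\epsilon$. For a large integer $N$ put

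$$S=\sqrt N,\qquad Q=\lfloor\epsilon S^{d-3}\rfloor,\qquad\delta=\epsilon/(2S),\qquad\omega=Q\delta^{d-1}\asymp1/N.$$

Let $\nu(\beta)$ be the number of $q\in(Q,2Q]$ with $\|q\beta\|\le\delta$, and let $\mathcal R=\{\nu>0\}$. Summing over $q$ shows that, for any cube $U\subset\mathbb R^{d-1}$ of side $l$,

$$|\mathcal R\cap U|\le C\omega\,(1+1/(lQ))^{d-1}|U|. \tag{4.3}$$

We claim that for a fixed cube $U$ and large $N$,

$$|\mathcal R\cap U|\ge c\,\omega|U|, \tag{4.4}$$

with $c$ independent of $U$. Clearly $\int_U\nu\ge c\omega|U|$ for large $N$, so we estimate the second moment.

Let $q,q'$ have greatest common divisor $j$. The set of real $u$ with $\|qu\|\le\delta$ and $\|q'u\|\le\delta$ has period $1/j$. Each period contains at most $1+2\delta(q+q')/j$ intersecting pairs of intervals, and each intersection has length at most $2\delta/Q$. So the density of the set is at most $C\delta(\delta+j/Q)$.

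It follows that the pairs with $j<1/l$ contribute $O_U(\omega^2)=o(\omega)$ to $\int_U\nu^2$. By periodicity, the other pairs contribute at most

$$C|U|\Big(\omega^2+\delta^{d-1}\sum_{j\le2Q}(Q/j)^2(j/Q)^{d-1}\Big)\le C\omega|U|.$$

The Cauchy–Schwarz inequality now gives (4.4).

Fix a cube $K$ of laws, of side $l$. For $N<n\le2N$ let $\mathcal A_n=\{P\in K:\beta_n\in\mathcal R\}$. By (4.2)–(4.4), $|\mathcal A_n|\asymp\omega|K|$ for large $N$.

For $n\ne n'$ put $\lambda=n'^{-1/2}-n^{-1/2}$. By (4.2), the substitution

$$(\beta,w)\mapsto(\tilde\beta,\tilde w)=\bigl(\beta_n,\ (\beta_{n'}-\beta_n)/\lambda\bigr)$$

differs from the identity by $O(1/S)$ in $C^1$, uniformly in $n,n'$. For large $N$ it maps $K$ injectively into the doubled cube, with Jacobian close to 1. The two events become $\tilde\beta\in\mathcal R$ and $\tilde\beta+\lambda\tilde w\in\mathcal R$. Since $d\ge6$, we have $Q|\lambda|\ge c|n-n'|$. Applying (4.3) first in $\tilde w$ and then in $\tilde\beta$, we obtain

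$$|\mathcal A_n\cap\mathcal A_{n'}|\le C\omega^2\Big(1+\frac1{l|n-n'|}\Big)^{d-1}|K|.$$

Thus, for large $N$,

$$\sum_n|\mathcal A_n|\ge c|K|,\qquad\sum_{n,n'}|\mathcal A_n\cap\mathcal A_{n'}|\le C|K|,$$

with constants independent of $K$. By the Cauchy–Schwarz inequality, $|\bigcup_n\mathcal A_n|\ge c|K|$.

The laws that belong to this union for infinitely many $N$ therefore fill a fixed proportion of every cube. By Lebesgue's density theorem they have full measure. Finally, on $\mathcal A_n$ we have $D(\beta_n,\epsilon/s)\le2\epsilon s^{d-3}$. q.e.d.

## 5. Accuracy of the quantile for almost all populations

We write $a_n\approx n^{-\gamma}$ if $n^{-\gamma}L^{-4m}\le a_n\le n^{-\gamma}L^{4m}$.

**THEOREM 1.** *Let $m\ge3$ and $r\ge m$, and fix $\alpha\ne1/2$. Almost every law with $m$ atoms has the following properties.*

(a) *For every $I$, we have $\Delta_n(I)\approx n^{-m/4}$ for all large $n$, and $\limsup n^{m/4}\Delta_n(I)=\infty$.*

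(b) *With $\gamma=\max(m/4,(m-3)/2)$,*

$$\Delta_n(\alpha)=O(n^{-\gamma}L^m),\qquad\limsup_{n\to\infty}n^\gamma|\Delta_n(\alpha)|=\infty.$$

(c) *We have $|\Delta_n(\alpha)|\approx n^{-(m-1)/2}$ for all $n$ outside a set of natural density zero.*

PROOF. (a) Note that $s\cdot s^{(d-1)/2}=n^{m/4}$. The upper bound follows from Lemmas 1 and 4(i). For the lower bound combine Lemmas 3(i) and 4(ii), with $z$ in the interior of $\Phi^{-1}(I)$. For the upper limit use Lemma 4(iii) instead, with $n=\lfloor S^2\rfloor$, and let $\epsilon\to0$.

(b) Apply Lemma 5(i) with $\delta=L/s$ and $Q=s^{d-3}L^{-d-1}$. The exceptional measures are $O(1/(nL^2))$, which is summable. By Lemma 1, almost every law has $\Delta_n(\alpha)=O(n^{-(m-3)/2}L^m)$. Lemmas 1 and 4(i) also give $O(n^{-m/4}L^m)$. This proves the upper bound.

Suppose the second assertion fails. Then for some $M$, a set $\mathcal G$ of positive measure, contained in a compact set of laws, satisfies $|\Delta_n(\alpha)|\le Mn^{-\gamma}$ for all $n$. By the theorems of Fubini and Lebesgue, for almost every $P\in\mathcal G$ the set $\{h:P_h\in\mathcal G\}$ has density one at $h=0$. Choose such a $P$ that also satisfies Lemma 5(ii).

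Fix $\kappa$ so that $C\kappa\le1$ in Lemma 3(ii). Since $g+1=2\gamma$, there are infinitely many $n$ for which $q=D(\beta_n,\kappa^2/s)$ satisfies $\kappa/(sq)>Mn^{-\gamma}$. For these $n$, Lemma 3(ii) shows that $P_h\in\mathcal G$ for at most half of the interval $|h|\le1/(nq)$. This is a contradiction.

(c) Fix a compact set of laws. By Lemma 1 and Lemma 5(i) with $Q=s^{d-1}L^{-d-1}$, the upper bound fails on a set of measure $O(L^{-2})$.

For the lower bound take $\kappa=L^{-2}$ in Lemma 3(ii). Dirichlet's theorem gives $\kappa/(sq)\ge s^{-d}L^{-4d}$. So every law is the midpoint of a segment in the $h$ direction on which the lower bound fails in proportion $O(L^{-2})$. On each line in that direction, choose a finite subcover by such segments with multiplicity at most two. Fubini's theorem shows that the lower bound also fails on a set of measure $O(L^{-2})$.

Hence the proportion of exceptional $n$ in $(2^j,2^{j+1}]$ has integral $O(j^{-2})$ over the compact set. These proportions are summable for almost every law, so they tend to zero. q.e.d.

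Lemmas 1–5 hold for every $r\ge1$. For $r<m$ the lower bounds are therefore unchanged, and the upper bounds acquire the term $O(n^{-(r+1)/2})$. This answers the question of the introduction.

**COROLLARY.** *Let $m\ge3$, $r\ge1$ and $\alpha\ne1/2$. For almost every law with $m$ atoms,*

$$P(S_n<z_n(\alpha))=\alpha+o(n^{-r/2})\quad\text{if and only if}\quad r<\max(m/2,\ m-3).$$

*The same accuracy holds uniformly over $I$ if and only if $r<m/2$.*

For a single mean, the corresponding condition of Dolgopyat and Fernando is $r<m-1$.

## 6. Integer-valued variables

The denominator is often a count, such as the size of a cluster. One might expect this extra lattice structure to lower the accuracy. For $m\ge5$ it raises it, since $(m-2)/2$ exceeds the exponents in both (a) and (b) of Theorem 1.

**THEOREM 2.** *Let $m\ge5$ and $r\ge m$. Fix the probabilities $p_j$ and integer values $v_j$, not all equal, with $\eta>0$. For almost all $(u_0,\dots,u_d)$, every $I$ and all large $n$,*

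$$c\,n^{-(m-2)/2}\le\Delta_n(I)\le C\,n^{-(m-2)/2}L^{m}.$$

PROOF. Let $\Pi$ be the orthogonal projection onto the hyperplane perpendicular to $b$. Since $b$ is an integer vector, $\Gamma=\Pi\mathbb Z^d$ is a lattice of rank $d-1$. Moreover, $\Pi A(t)=\Pi a$ does not depend on $t$.

Let the direction of $\Pi a$ be uniformly distributed. As in (4.1), the probability that a non-zero point of $\Gamma$ of length at most $Q$ lies within $l$ of the line $\mathbb R\Pi a$ is at most $CQl^{d-2}$. We apply the Borel–Cantelli lemma along dyadic values of $s$. For almost every $a$, every $C_0$ and large $n$, it gives:

$$\text{no non-zero point of }\Gamma\text{ of length}\le C_0s^{d-2}L^{-d}\text{ lies within }C_0L/s\text{ of }\mathbb R\Pi a. \tag{6.1}$$

A denominator $q=D(\beta(t),L/s)$ gives the non-zero point $\Pi k=q\,\Pi a/A_d(t)+O(L/s)$ of $\Gamma$. Hence $q\ge s^{d-2}L^{-d}$ for all $t$ near $\rho$, and Lemma 1 gives the upper bound.

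For the lower bound fix $\epsilon>0$. Minkowski's first theorem gives $k\in\mathbb Z^d$ with

$$0\ne\Pi k=\theta\,\Pi a+O(\epsilon/s),\qquad 0<\theta\le C_\epsilon s^{d-2}.$$

Thus $k=\theta A(t)+O(\epsilon/s)$ for some real $t$. Adding multiples of $b$ to $k$ changes $t$ by multiples of $1/\theta$. By (6.1) and $d\ge4$, we have $1/\theta=o(1/s)$. So $s(t-\rho)/\sigma$ can be placed within $o(1)$ of an interior point of $\Phi^{-1}(I)$. Then $D(\beta(t),C\epsilon/s)\le C_\epsilon s^{d-2}$, and Lemma 3(i) applies when $\epsilon$ is small. q.e.d.

If both variables are counts, the number of atoms no longer matters. For irrational $\rho$ and $\xi\ne0$ put

$$\Lambda=\limsup_{q\to\infty}\frac1{q^2|\rho-k/q|},$$

where $k/q$ runs over the reduced fractions for which $k/q-\rho$ has the sign of $\xi$. Continued fractions show that $\Lambda\ge1$. The number $\rho$ is called badly approximable if $\inf_q q\|q\rho\|>0$, and in that case $\Lambda$ is finite.

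**THEOREM 3.** *Suppose that the atoms are integer points whose differences generate $\mathbb Z^2$, and that $\rho$ is irrational. Let $r\ge1$ and $\alpha\ne1/2$. Then*

$$\limsup_{n\to\infty}n^{3/4}|\Delta_n(\alpha)|\ \ge\ \frac{\phi(\xi)}2\sqrt{\frac{|\xi|\Lambda}{\tau\eta}},$$

*with equality if $\rho$ is badly approximable.*

PROOF. Let $\varphi_n$ be the normal density with the mean and covariance of $(\sum x_i,\sum y_i)$. We use the local limit theorem of Bhattacharya and Ranga Rao (1976), Theorem 22.1. It implies that the probabilities of this vector differ from the values of $\varphi_n$, taken with its first Edgeworth correction, by $O(1/n)$ in $\ell^1(\mathbb Z^2)$.

Put $\psi(u)=\lceil u\rceil-u-1/2$. For smooth rapidly decreasing $F$, the Euler–Maclaurin formula gives

$$\sum_{i<u}F(i)=\int_{-\infty}^uF+\psi(u)F(u)+O\Big(\int|F''|\Big).$$

We sum the local approximation over $i<t_nj$, applying this formula first in $i$ and then in $j$. The remainders total $O(1/n)$. The integral over the half-plane is the first-order Edgeworth approximation of Section 2, which equals $\alpha+O(1/n)$. The Edgeworth correction contributes $O(1/n)$ to the boundary term. Hence

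$$\Delta_n(\alpha)=\sum_j\psi(t_nj)\,w(j)+O(1/n),\qquad w(j)=\varphi_n(t_nj,j). \tag{6.2}$$

Here $w$ is a Gaussian function with centre $n\eta+O(s)$ and width of order $s$. It satisfies $\sum w(j)\sim\phi(\xi)/(\tau s)$ and $\int|w''|=O(s^{-3})$.

Suppose that $t_n=k/q+\omega$, where $k/q$ is reduced, $q=O(\sqrt s)$ and $|\omega|\le L/(qs)$. Consider a block of $q$ consecutive integers $j$, and let $\theta_-$ and $\theta_+$ be the least and greatest values of $\omega j$ on it. The function $\psi(u)+u$ is non-decreasing, and $\sum_{j\bmod q}\psi(\theta+kj/q)=\psi(q\theta)$. Therefore

$$\psi(q\theta_-)-q^2|\omega|\le\sum_{\text{block}}\psi(t_nj)\le\psi(q\theta_+)+q^2|\omega|, \tag{6.3}$$

where $q^2|\omega|=o(1)$.

In (6.2), replace $w$ by its convolution with the symmetric weights $(q-|i|)/q^2$, $|i|<q$. The change is $O(q^2s^{-3})=O(1/n)$. This amounts to replacing $\psi(t_nj)$ by $1/q$ times the average of the sums (6.3) over the blocks containing $j$. It follows that

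$$|\Delta_n(\alpha)|\le(1+o(1))\frac{\phi(\xi)}{2\tau sq}. \tag{6.4}$$

If $\omega=O(s^{-3})$, then equality holds in (6.4). Indeed, for $j\asymp n$ the numbers $q\omega j$ are then $o(1)$, and they have a common sign or all vanish. So the relevant block sums are all $1/2+o(1)$ or all $-1/2+o(1)$.

If $\omega=o(1/s)$, then by (2.2) the difference $k/q-\rho$ has the sign of $\xi$, and

$$\frac s{q^2}=\frac{\sigma|\xi|+o(1)}{q^2|\rho-k/q|}. \tag{6.5}$$

Take a sequence of fractions realizing $\Lambda$. By (2.2), for each of them there is $n$ with $\omega=O(s^{-3})$, and (6.5) shows that $q=O(\sqrt s)$. Equality in (6.4), together with (6.5) and $\sigma=\tau/\eta$, gives the lower bound.

Now let $\rho$ be badly approximable. Since the differences of the atoms generate $\mathbb Z^2$,

$$|E\exp(2\pi i\theta(x-ty))|\le\exp\{-c\|\theta\|^2-c\|\theta t\|^2\}.$$

So the proof of Lemma 1 applies with the scalar $t_n$ in place of $\beta(t_n)$. It gives

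$$|\Delta_n(\alpha)|\le C/(sq)+O(1/n),\qquad q=D(t_n,L/s).$$

For those $n$ with $q>M\sqrt s$, we thus have $n^{3/4}|\Delta_n(\alpha)|\le C/M+o(1)$.

For the other $n$, the fraction $k/q$ nearest to $t_n$ is reduced by the minimality of $q$, and (6.4) applies. Moreover,

$$c/q^2\le|\rho-k/q|\le C/s+L/(qs)$$

forces $q\ge c\sqrt s$. Hence $\omega=o(1/s)$ and (6.5) applies too. Letting $M\to\infty$ gives the upper bound. q.e.d.

For example, Theorem 3 covers the ratio of two independent binomial proportions with equal sample sizes. If the true ratio is $(1+\sqrt5)/2$, equality holds with $\Lambda=\sqrt5$.
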